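# Parallel Redrawings and the Four Recovery Rates at Branching Junctions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian-smoothed score near a junction determines the curvature and log-density slope of every branch, along with a correction to the estimated center. When the score at noise level $\sigma$ has uniform error $\eta$, matched queries recover these parameters for $C^{2,\alpha}$ branches with error $O(\eta+\sigma^\alpha)$. We ask which parameters are really this sensitive, and which ones need a second noise level. For $\sigma^\beta\le\eta\le1$ with $\beta<\alpha$, we determine the minimax rate of every linear functional of the parameters, with one level and with several. Only four rates occur: $\sigma^\alpha(\eta/\sigma^\alpha)^\kappa$ with $\kappa\in\{1,\frac{2+\alpha}{4+\alpha},\frac{\alpha}{2+\alpha},\frac{\alpha}{4+\alpha}\}$. The applicable rate is decided by the parallel redrawings of the polytope spanned by the branch directions. For $s$ branches in $\mathbb R^D$, one level already improves polynomially on the matched-query bound in all but $D+1$ of the $(s+1)D$ coordinates. A second level improves a contrast of density slopes exactly when that contrast detects the radial part of a parallel redrawing, and it never improves curvature. A bounded number of nonadaptive queries attains every rate, while the lower bounds allow access to the entire field on the query region.

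## 1 Introduction

Near a junction of curves, the leading term of a score field records the outgoing directions $v_j$ and their weights $w_j$ [1]. The next term records the curvature vectors $k_j$ and log-density slopes $a_j$. Zhao and Ni [2] invert this term by matching queries at noise levels $\sigma$ and $\lambda\sigma$, and they simultaneously estimate a center error $\sigma^2b$. If each score value has error at most $\eta$, their bound for $\theta=(a,k,b)$ is

$$\|\widehat\theta-\theta\|\le C(\eta+\sigma^\alpha).\tag{1}$$

This bound treats all coordinates alike. It does not say which changes of a junction an inaccurate score can conceal, or whether the second level supplies information that the first lacks.

Both questions are settled on the *walls*, where two tangent rays are jointly nearest. At a wall point at distance $t\gg\sigma$ from the junction, the posterior splits between two locations separated by order $t$. A small change in their odds therefore has a large effect on the score. Density slopes change the log-odds by order $t$, and curvatures change it by order $t^3/\sigma^2$.

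A perturbation escapes this amplification if it preserves the odds on all walls at once. Suppose that branch $j$ acquires slope $a_j$ and moves sideways by $\sigma^2n_j$, with $n_j\perp v_j$. Put $p_j=a_jv_j+n_j$. To first order, the odds at level $\sigma$ are preserved when

$$p_i-p_j\in\mathbb R\,(v_i-v_j)\qquad\text{for all branches }i,j\text{ that share a wall}.\tag{2}$$

In rigidity theory, a solution of (2) is a *parallel redrawing*: a motion of the vertices $v_j$ that keeps the direction of each edge. Its radial components are the slopes that one level has difficulty seeing. Redrawings with no radial component are the difficult curvatures.

**Contributions.**

1. An explicit flag of four subspaces gives the minimax rate of every linear functional of $\theta$, up to constants.
2. At a single level, weights dual to the parallel redrawings cancel the unknown shapes of all branches, although their effect on each wall exceeds the target accuracy.
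3. The functionals that benefit from a second level are characterized exactly. A continuum of levels in $[\sigma,\lambda\sigma]$ gives the same rates as two.

**Example.** Take six equally spaced planar branches, $\alpha=1$, and $\eta=1$, so that (1) guarantees no consistent estimate. Expand the slopes and signed curvatures in Fourier modes around the hexagon. The minimax errors have the following orders.

| Target | One level | Two levels |
|---|---|---|
| Slope, frequency 0 | $1$ | $1$ |
| Slope, frequency 1 | $1$ | $\sigma^{2/3}$ |
| Slope, frequency 2 | $\sigma^{2/5}$ | $\sigma^{2/3}$ |
| Slope, frequency 3 | $\sigma^{2/3}$ | $\sigma^{2/3}$ |
| Curvature, frequency 3 | $\sigma^{2/3}$ | $\sigma^{2/3}$ |
| Curvature, frequencies 0, 1, 2 | $\sigma^{4/5}$ | $\sigma^{4/5}$ |
| Center coefficient $b$ | $1$ | $\sigma^{2/5}$ |

## 2 Model and Minimax Target

As in [2], the first-order geometry is supplied. Fix $D\ge2$, $s\ge2$, distinct unit vectors $v_1,\dots,v_s\in\mathbb R^D$, and weights $w_j>0$. We exclude the single case $s=2$, $v_1=-v_2$, which has no wall. Place the origin at the provisional center, so that the true center is $x_0=-\sigma^2b$.

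**Assumption 2.1 (Hölder junctions).** Fix $0<\alpha\le1$ and $L,r_0>0$ with $4Lr_0\le1$. The measure is

$$\mu=\sum_{j=1}^s(\gamma_j)_\#\bigl(\rho_j(u)\,du\bigr)+\mu_{\rm far}.$$

Each $\gamma_j$ is a unit-speed curve of length in $[r_0,2r_0]$, with $\gamma_j(0)=x_0$, $\gamma_j'(0)=v_j$, and $\rho_j(0)=w_j$. The positive measure $\mu_{\rm far}$ is supported outside $B(0,r_0)$. Its mass, $|b|$, $\|\gamma_j''\|_{C^{0,\alpha}}$, and $\|(\log\rho_j)'\|_{C^{0,\alpha}}$ are all at most $L$.

Write $a_j=(\log\rho_j)'(0)$ and $k_j=\gamma_j''(0)\in v_j^\perp$. The target $\theta=(a,k,b)$ lies in a vector space $\Theta$ of dimension $(s+1)D$.

Let $s_\tau=\nabla\log(\mu*\mathcal N(0,\tau^2I))$ be the score at level $\tau$. For a point $x$, put $t_j=\langle x,v_j\rangle$ and $\bar t=\sigma+\max(0,t_1,\dots,t_s)$. The query region is

$$\Omega=\{x:\ |x|\le r_0/2,\ \ |x|\le K\bar t\,\},$$

where $K$ is any fixed constant that is large enough in terms of the directions. If the origin is interior to $\mathcal P=\operatorname{conv}(v_1,\dots,v_s)$, then for large $K$ this region is the whole ball of radius $r_0/2$.

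Fix $\lambda>1$. The set of available levels is either $\mathcal T=\{\sigma\}$ (*one level*) or any set with $\{\sigma,\lambda\sigma\}\subset\mathcal T\subset[\sigma,\lambda\sigma]$ (*several levels*). An admissible observation is a family of fields $\widehat s=(\widehat s_\tau)_{\tau\in\mathcal T}$ with $|\widehat s_\tau-s_\tau|\le\eta$ on $\Omega$. The minimax error of a linear functional $\ell$ on $\Theta$ is

$$\mathcal E(\ell)=\inf_{\widehat\ell}\ \sup_{\mu}\ \sup_{\widehat s\text{ admissible}}\ \bigl|\widehat\ell(\widehat s)-\ell(\theta)\bigr|.$$

Throughout, $\beta\in[0,\alpha)$ is fixed, $\sigma^\beta\le\eta\le1$, and $\sigma$ is small. Implied constants may depend on $\ell$ and the fixed data, but not on $\sigma$, $\eta$, or $\mu$. The four rates are

$$\varepsilon_n=\sigma^\alpha\Bigl(\frac{\eta}{\sigma^\alpha}\Bigr)^{\kappa_n},\qquad(\kappa_1,\kappa_2,\kappa_3,\kappa_4)=\Bigl(1,\frac{2+\alpha}{4+\alpha},\frac{\alpha}{2+\alpha},\frac{\alpha}{4+\alpha}\Bigr).$$

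Each is smaller than its predecessor by at least a fixed power of $\sigma$. They arise from two query radii. Set

$$\delta=\sigma^2\eta,\qquad r_-=(\sigma^2\delta)^{1/(4+\alpha)},\qquad r_+=\delta^{1/(2+\alpha)}.$$

Then $\sigma\le r_-\le r_+\le\sigma^{2/3}$, the ratio $r_-/\sigma$ grows polynomially, and

$$\varepsilon_1=\frac{\delta}{\sigma^2},\qquad\varepsilon_2=\frac{\delta}{r_-^2}=\frac{r_-^{2+\alpha}}{\sigma^2},\qquad\varepsilon_3=\frac{\delta}{r_+^2}=r_+^\alpha,\qquad\varepsilon_4=\frac{\sigma^2\delta}{r_-^4}=r_-^\alpha.\tag{3}$$

## 3 Why Walls Amplify Second-Order Geometry

A *wall point* for branches $i\ne j$ is a vector $\xi$ with

$$\langle\xi,v_i\rangle=\langle\xi,v_j\rangle=1>\langle\xi,v_l\rangle\qquad(l\ne i,j).$$

The branches are *adjacent* if such a point exists. When the origin is interior to $\mathcal P$, the adjacent pairs are exactly the edges of $\mathcal P$.

The wall points of an adjacent pair are relatively open in a $(D-2)$-dimensional affine space that misses the origin. Hence they span $(v_i-v_j)^\perp$. Choose $D-1$ linearly independent ones for each pair, and let $\Xi$ be the resulting finite set. We take $K\ge\max_\Xi|\xi|$. In formulas involving $\xi\in\Xi$, the indices $i,j$ denote its pair in a fixed order.

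**Definition 3.1 (Redrawings and their radial parts).** Let $\mathcal R\subset(\mathbb R^D)^s$ be the solution space of (2). Equivalently,

$$\mathcal R=\{p:\ \langle\xi,p_i-p_j\rangle=0\text{ for all }\xi\in\Xi\}.\tag{4}$$

Its space of radial parts is $\mathcal A=\{(\langle p_j,v_j\rangle)_{j=1}^s:\ p\in\mathcal R\}$.

Dilations and translations belong to $\mathcal R$. Thus $\mathcal A$ contains the values at $v_1,\dots,v_s$ of every affine function.

By Tweedie's formula [3], $m^\tau(x)=x+\tau^2s_\tau(x)$ is the posterior mean of the clean point. The posterior probability of branch $j$ is proportional to

$$q_j^\tau(x)=\int\rho_j(u)\exp\Bigl(\frac{\langle x,\gamma_j(u)\rangle-|\gamma_j(u)|^2/2}{\tau^2}\Bigr)du.$$

Let $P_j$ be the projection onto $v_j^\perp$, and let $N_j(t)=P_j\gamma_j(t)$ be the sideways displacement of branch $j$.

**Theorem 3.2 (Wall expansion).** Let $r\in\{r_-,r_+\}$, $r\le t\le3r$, $\sigma\le\tau\le\lambda\sigma$, and $\xi\in\Xi$. Then

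$$\frac1t\log\frac{q_i^\tau(t\xi)/w_i}{q_j^\tau(t\xi)/w_j}=a_i-a_j+A_\xi+\frac{\langle\xi,N_i(t)-N_j(t)\rangle+B_\xi t^3}{\tau^2}+O(r^\alpha),\tag{5}$$

where

$$A_\xi=\tfrac12\langle\xi,k_i-k_j\rangle,\qquad B_\xi=\tfrac12\bigl(\langle\xi,k_i\rangle^2-\langle\xi,k_j\rangle^2\bigr)-\tfrac18\bigl(|k_i|^2-|k_j|^2\bigr).$$

The displacement $N_j(t)$ is deliberately left unexpanded. Its Taylor remainder would contribute $r^{2+\alpha}/\sigma^2$, far more than $r^\alpha$. However, the same vector $N_j(t)$ appears on every wall of branch $j$, so it can be eliminated across walls.

The proof is a Laplace expansion that stays uniform as the query approaches the junction. Appendix B gives the details.

## 4 Recovering Jets at Their Minimax Rates

Define subspaces $V_1\subset V_2\subset V_3\subset V_4=\Theta$ by the following conditions, where "constant" means independent of $j$.

| | One level | Several levels |
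|---|---|---|
| $V_1$ | $k=0$; $a_j+\langle b,v_j\rangle$ constant | $k=0$; $a_j$ and $\langle b,v_j\rangle$ both constant |
| $V_2$ | $k=0$; $a\in\mathcal A$ | $k=0$; $a_j$ constant |
| $V_3$ | $k\in\mathcal R$ | $k\in\mathcal R$ |

**Theorem 4.1 (Four-rate classification).** Let $\ell\ne0$ be a linear functional on $\Theta$, and let $n$ be the least index such that $\ell$ does not vanish on $V_n$. Then

$$\mathcal E(\ell)\asymp\varepsilon_n.$$

One nonadaptive design with at most $2s+6|\Xi|$ score evaluations attains the upper bounds for all $\ell$.

Thus the rate in (1) is optimal precisely for the functionals that detect $V_1$. This space has dimension $D+1$ at one level. With several levels and affinely spanning directions, it consists only of the common slope.

The upper bounds use the following procedure, which Appendix C analyzes.

**Algorithm 1 (Wall reconstruction).**

1. Query level $\sigma$ at $r_+v_j$ and $2r_+v_j$. Form a preliminary estimate of $\theta$, and use it to convert wall queries into the log-odds in (5).
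2. For $\xi\in\Xi$, query level $\sigma$ at $r_-\xi$, $2r_-\xi$, and $3r_-\xi$. Fit the powers $1,t^2,t^3$ to estimate $a_i-a_j+\langle b,v_i-v_j\rangle$ and $A_\xi$.
3. Query level $\sigma$ at $r_+\xi$ and $2r_+\xi$. Combine the walls with weights that cancel every $N_j$, and combine the radii to cancel $B_\xi$.
4. If level $\lambda\sigma$ is available, query it at $r_+\xi$ and cancel the $\tau^{-2}$ term on each wall separately.

For the lower bounds, each $V_n$ supplies a perturbation of a straight junction. A vector in $V_1$ translates and reweights the whole junction. A vector in $V_2$ moves the branches by a redrawing, and the cost is that of bending them back to a common endpoint. A vector in $V_3$ bends and reweights the branches without a leading curvature effect on any wall. A general vector receives the full amplification. Appendix D bounds the resulting score differences on all of $\Omega$.

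**Corollary 4.2 (Value of a second level).** Let $\ell(\theta)=\sum_jc_ja_j$ with $c\ne0$ and $\sum_jc_j=0$. With several levels, $\mathcal E(\ell)\asymp\varepsilon_3$. With one level,

$$\mathcal E(\ell)\asymp\begin{cases}\varepsilon_1,&\sum_jc_jv_j\ne0,\\ \varepsilon_2,&\sum_jc_jv_j=0\text{ and }c\not\perp\mathcal A,\\ \varepsilon_3,&c\perp\mathcal A.\end{cases}$$

A nonzero functional of $k$ alone has the same rate in both settings. That rate is $\varepsilon_4$ if the functional vanishes on $\mathcal R\cap\prod_jv_j^\perp$, and $\varepsilon_3$ otherwise.

The corollary follows by evaluating $\ell$ on the subspaces in the table. The second level therefore compensates for the flexibility of the direction polytope.

Two variants clarify the role of the model. First, if $b=0$ is known, Theorem 4.1 holds with every $V_n$ intersected with $\{b=0\}$ (Appendix D.3).

Second, the growing normalized radius is essential. Let $F_0$ be the tangent score and $G$ its first correction, which is linear in $(a,k)$. For bounded $z$, the expansion in [2, Theorem 3.1 and Appendix D] gives

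$$s_\tau(\tau z)=\tau^{-1}F_0(z)+G(z)+(\sigma/\tau)^2\nabla F_0(z)b+O(\sigma^\alpha).$$

Changing $\theta$ by a small multiple of $\eta$ changes these values by less than $\eta$. If queries are confined to $|x|=O(\sigma)$, every nonzero functional therefore has error at least of order $\eta$.

## 5 Examples

In both families below, the origin is interior to $\mathcal P$.

**Planar junctions.** Order the directions cyclically, and let $\vartheta_j\in(0,\pi)$ be the angle from $v_j$ to $v_{j+1}$. Write $p_j=a_jv_j+n_jJv_j$, where $J$ is the quarter turn. Equation (4) becomes

$$n_j+n_{j+1}=(a_{j+1}-a_j)\cot(\vartheta_j/2).$$

For odd $s$, this cyclic system has a unique solution for every $a$. Hence $\mathcal A=\mathbb R^s$, and every slope contrast benefits from a second level, even when the center is known. All curvatures have rate $\varepsilon_4$.

For even $s$, the system is solvable exactly when

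$$\sum_j(-1)^j(a_{j+1}-a_j)\cot(\vartheta_j/2)=0.$$

Up to scale, the left side is the only slope contrast that one level recovers at rate $\varepsilon_3$. The homogeneous solution $n_j=(-1)^j$ spans the only curvature mode that is limited to $\varepsilon_3$. Equal angles and $s=6$ give the table in the introduction.

**Simplicial junctions.** Let $D\ge3$ and let $\mathcal P$ be simplicial, as it is for generic directions. A redrawing scales the three edges of a triangle by the same factor. Neighboring facets share an edge, so this factor is common to all edges. Thus $\mathcal R$ consists of dilations and translations, which is the classical indecomposability argument [8].

It follows that all curvatures have rate $\varepsilon_4$. One level also recovers the slopes modulo affine functions, a space of dimension $s-D-1$, as accurately as several levels do.

## 6 Related Work

Zhao and Ni recover weighted tangent rays from one level [1], leaving aside whether several levels are necessary. They introduce the branch-jet problem and prove (1) in [2]. Brosse and Dalalyan [4] derive forward expansions at distance $O(\sigma)$ from boundaries and corners. Sarkar and Baichoo [5] use the far field along each arm to prove stability of straight junctions under unknown blur. They also give a sampling lower bound for tangents of curved arms. Our upper bounds instead use the region between the arms, and our lower bounds concern second-order parameters under uniform score error.

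For smooth manifolds, Li, Shen, Hsieh, and He [6] show that geometry enters the smoothed log-density at order $\sigma^{-2}$ and density at order one. Lemma B.1 is a version of this Laplace expansion with the remainder needed near an endpoint. In their sampling problem, a score error of order one can produce an arbitrary density. At a junction, Theorem 4.1 shows that much of the density information nevertheless remains recoverable from such a field.

Parallel redrawings and Minkowski decomposability are classical [7, 8, 9]. Manecke and Sanyal [10] study the deformations that keep a polytope inscribed, including the role of parity in the plane. The space $\mathcal R\cap\prod_jv_j^\perp$ is the infinitesimal, fixed-radius form of their notion. Reducing optimal recovery to pairs of indistinguishable alternatives is also standard [11]. The new statement here is that these deformation spaces determine the recovery rates of a score field.

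## 7 Limitations and Conclusion

**Limitations.** Directions and weights are exact, and the constants depend on them. We assume Hölder bounds along each branch, whereas the proofs in [2] need only Taylor remainders at the endpoint. When the directions do not surround the origin, the lower bounds do not cover queries outside $\Omega$. The upper bounds require score accuracy at wall points, where the smoothed density is extremely small. A small average training loss does not imply this accuracy, and we make no claim for kernel or learned scores without a uniform error bound.

**Conclusion.** The parameters of a junction enter the score at the same order, but they tolerate very different amounts of error. Four rates describe all linear functionals, and a finite linear system on the branch directions selects among them. The same system identifies what a second noise level adds.

## Appendix A: Geometry of the Walls

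**Lemma A.1 (Connectivity and near ties).** The adjacency graph is connected. Moreover, for $d\in\mathcal R$ and $K'<\infty$ there is $C$ such that

$$|\langle x,d_i-d_j\rangle|\le C(t_i-t_j)\quad\text{for all }j,\qquad\text{whenever }t_i=\max_lt_l\text{ and }|x|\le K't_i.$$

*Proof.* Three distinct unit vectors are never collinear, so each triple tie $t_i=t_j=t_l$ is a subspace of codimension two. Let $U$ be a connected open subset of $\{\max_lt_l>0\}$. Removing the triple ties leaves a connected set $U'$.

At a point of $U'$, the maximizing indices form a single index or an adjacent pair. The maximizers at nearby points are among them. Hence any two indices that are maximal somewhere in $U'$ are joined by a path of adjacent indices, each maximal somewhere in $U'$.

The set $\{\max_lt_l>0\}$ is itself connected. Indeed, it is a union of open half-spaces, two of which meet unless they are opposite, and we excluded a lone opposite pair. Index $j$ is the unique maximizer near $v_j$, so the graph is connected.

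Next suppose that $t_i=t_j=\max_lt_l>0$ at $x$, and let $I$ be the set of maximizers there. Take for $U$ a small ball around $x$ in which only indices of $I$ can be maximal. Each $l\in I$ is the unique maximizer near $x+\epsilon v_l$ for small $\epsilon>0$. Thus $i$ and $j$ are joined by a path inside $I$. Along each step, $d_l-d_{l'}$ is a multiple of $v_l-v_{l'}$, which is orthogonal to $x$. Therefore $\langle x,d_i-d_j\rangle=0$.

Finally, the polyhedral cone $\{x:\ t_i=\max_lt_l,\ \|x\|_\infty\le K't_i\}$ has finitely many generators, all with $t_i>0$. At each generator, either $t_i-t_j>0$ or $\langle x,d_i-d_j\rangle=0$. The inequality holds at all generators for some $C$, and it extends to their nonnegative combinations. ∎

## Appendix B: Proof of the Wall Expansion

Call a quantity *negligible* if it is uniformly smaller than every power of $\sigma$. Let $m_j^\tau(x)$ be the posterior mean conditional on branch $j$.

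**Lemma B.1 (One branch).** Let $r\in\{r_-,r_+\}$, $\sigma\le\tau\le\lambda\sigma$, $|x|\le C_0r$, and $t=\langle x,v_j\rangle\ge r$. Then

$$\log\frac{q_j^\tau(x)}{\sqrt{2\pi}\,\tau w_j}=a_jt+\frac{\langle x,k_j\rangle}2+\frac1{\tau^2}\Bigl[\frac{t^2}2+\langle x,N_j(t)\rangle+\frac{t^2\langle x,k_j\rangle^2}2-\frac{t^4|k_j|^2}8\Bigr]+O(r^{1+\alpha}),\tag{6}$$

$$m_j^\tau(x)=\bigl(t+t\langle x,k_j\rangle+\tau^2a_j\bigr)v_j+\frac{t^2+\tau^2}2k_j-\sigma^2P_jb+O(r^{2+\alpha}).\tag{7}$$

For fixed $c\in(0,1)$, the far measure and all branches with $t_l\le(1-c)t$ contribute negligibly to the posterior mass and mean.

*Proof.* We drop the index $j$ and repeatedly use $\sigma\le r$ and $r^3\le\sigma^2$.

*Localization.* Assumption 2.1 gives $|\gamma_l(u)-x_0|\ge u/2$ on every branch. Choose $C_1\ge2C_0$ so that $|y|\ge4|x|$ whenever $y=\gamma_l(u)$ with $u\ge C_1r$. For small $\sigma$, this also holds on the support of $\mu_{\rm far}$. At these points, $\langle x,y\rangle-|y|^2/2\le-|y|^2/4$. They therefore contribute $O(1)$ to the unnormalized mass and first moment.

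For $u\le C_1r$, the deviation $e(u)=\gamma(u)-uv$ satisfies

$$e=-\sigma^2b+\tfrac12u^2k+O(r^{2+\alpha}),\qquad e'=uk+O(r^{1+\alpha}),\qquad e''=k+O(r^\alpha).$$

Write

$$\langle x,\gamma\rangle-\tfrac12|\gamma|^2=\tfrac12t^2-\tfrac12(u-t)^2+\Phi(u),\qquad\Phi=\langle x-uv,e\rangle-\tfrac12|e|^2.$$

Here $\Phi=O(r^3)=O(\sigma^2)$, so $q^\tau\gtrsim\sigma e^{t^2/(2\tau^2)}$. The same decomposition holds on branch $l$ with $t_l$ in place of $t$. Relative to $q^\tau$, the $O(1)$ terms above, the range $|u-t|>t/2$, and the branches with $t_l\le(1-c)t$ contribute $O(\sigma^{-1}e^{-c'r^2/\sigma^2})$. This is negligible.

*Expansion on $|u-t|\le t/2$.* We have

$$\Phi'=-\langle v,e\rangle+\langle x-uv-e,e'\rangle,\qquad\Phi''=-2\langle v,e'\rangle-|e'|^2+\langle x-uv-e,e''\rangle.$$

Since $k\perp v$ and $\langle x-tv,e(t)\rangle=\langle x,N(t)\rangle$,

$$\begin{aligned}\Phi(t)&=\langle x,N(t)\rangle-t^4|k|^2/8+O(\sigma^2r^{1+\alpha}),\\ \Phi'(t)&=t\langle x,k\rangle+\sigma^2\langle b,v\rangle+O(r^{2+\alpha}),\\ \Phi''(u)&=\langle x,k\rangle+O(r^{1+\alpha}).\end{aligned}$$

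The first remainder collects terms of order $\sigma^2r^2+r^{4+\alpha}$. Also, $\log(\rho(u)/w)=au+O(r^{1+\alpha})$.

Substitute $u=t+\tau\zeta$. The logarithm of the integrand of $q^\tau/w$ becomes

$$at+\frac{t^2/2+\Phi(t)}{\tau^2}+\nu\zeta-\frac{1-\langle x,k\rangle}2\zeta^2+O\bigl(r^{1+\alpha}(1+\zeta^2)\bigr),\qquad\tau\nu=\tau^2a+\Phi'(t).$$

The coefficient $\nu=O(r^2/\sigma)$ is bounded. For small $\sigma$, the exponential of the remainder differs from one by at most $Cr^{1+\alpha}(1+\zeta^2)e^{\zeta^2/8}$. The integrals of $1,\zeta,\zeta^2$ against the $\zeta$-dependent factor therefore equal their Gaussian values on $\mathbb R$ up to $O(r^{1+\alpha})$.

The logarithm of the Gaussian mass is

$$\log\sqrt{2\pi}-\tfrac12\log(1-\langle x,k\rangle)+\frac{\nu^2}{2(1-\langle x,k\rangle)}.$$

Since $\nu^2=t^2\langle x,k\rangle^2/\tau^2+O(r^{1+\alpha})$ and $r\nu^2=O(r^2)$, this proves (6). The other two integrals give

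$$\mathbb Eu=t+\tau\nu+O(r^{2+\alpha}),\qquad\mathbb Eu^2=t^2+\tau^2+O(r^3).$$

Inserting these into $\gamma(u)=uv+e(u)$ proves (7). ∎

At $x=t\xi$, both branches of the wall have $\langle x,v_i\rangle=\langle x,v_j\rangle=t$. Subtracting the two instances of (6) and dividing by $t$ proves Theorem 3.2.

## Appendix C: Upper Bounds

The observed posterior mean $\widehat m^\tau(x)=x+\tau^2\widehat s_\tau(x)$ has error $O(\delta)$. All query points below lie in $\Omega$.

### C.1 Preliminary estimates and the rate $\varepsilon_1$

At $x=tv_j$ with $t\in\{r_+,2r_+\}$, all other branches are negligible. By (7),

$$\widehat m^\sigma(tv_j)=(t+\sigma^2a_j)v_j+\tfrac12(t^2+\sigma^2)k_j-\sigma^2P_jb+O(\delta).$$

The tangential component gives $a_j$ with error $O(\delta/\sigma^2)$. The difference of the two normal components gives $k_j$ with error $O(\delta/r_+^2)$. Substituting back gives $P_jb$ with error $O(\delta/\sigma^2)$. Two of the directions are not parallel, so these projections determine $b$. Hence

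$$|\widehat a-a|+|\widehat b-b|=O(\varepsilon_1),\qquad|\widehat k-k|=O(\varepsilon_3).\tag{8}$$

This proves the upper bound for $n=1$.

### C.2 Reading the odds

Let $x=t\xi$ with $r\le t\le3r$ and $r\in\{r_-,r_+\}$. Up to a negligible term,

$$m^\tau=\pi_im_i^\tau+(1-\pi_i)m_j^\tau,\qquad\pi_i=\frac{q_i^\tau}{q_i^\tau+q_j^\tau}.$$

Since $N_i(t),N_j(t)=O(r^2)$ and $r^3\le\sigma^2$, equation (5) shows that $\pi_i$ stays bounded away from $0$ and $1$.

Inserting the estimates (8) into (7) gives approximations $\widehat m_i,\widehat m_j$ with error $O(r^2\varepsilon_3+\sigma^2\varepsilon_1+r^{2+\alpha})=O(\delta)$. They are separated by order $r$. Thus

$$\widehat\pi_i=\frac{\langle\widehat m^\tau-\widehat m_j,\ \widehat m_i-\widehat m_j\rangle}{|\widehat m_i-\widehat m_j|^2}=\pi_i+O(\delta/r).$$

Define the observable

$$W_\xi^\tau(t)=\frac1t\log\frac{w_j\widehat\pi_i}{w_i(1-\widehat\pi_i)}.$$

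Because $r^\alpha\le\delta/r^2$, Theorem 3.2 gives

$$W_\xi^\tau(t)=a_i-a_j+A_\xi+\frac{\langle\xi,N_i(t)-N_j(t)\rangle+B_\xi t^3}{\tau^2}+O(\delta/r^2).\tag{9}$$

### C.3 The rates $\varepsilon_2$ and $\varepsilon_4$

Take $r=r_-$ and $\tau=\sigma$. We have $N_j(t)=-\sigma^2P_jb+t^2k_j/2+O(r^{2+\alpha})$ and $\langle\xi,P_jb\rangle=\langle\xi,b\rangle-\langle b,v_j\rangle$, and likewise for $i$. By (3) and (9),

$$W_\xi^\sigma(t)=\bigl[a_i-a_j+\langle b,v_i-v_j\rangle+A_\xi\bigr]+\frac{A_\xi t^2+B_\xi t^3}{\sigma^2}+O(\varepsilon_2).$$

The matrix with rows $(1,z^2,z^3)$ for $z=1,2,3$ has determinant $22$. The values at $t=r,2r,3r$ therefore give the bracket and $A_\xi r^2/\sigma^2$ with error $O(\varepsilon_2)$. Since $\sigma^2\varepsilon_2/r^2=\varepsilon_4$, we obtain

$$\langle\xi,k_i-k_j\rangle\ \text{ with error }O(\varepsilon_4),\qquad a_i-a_j+\langle b,v_i-v_j\rangle\ \text{ with error }O(\varepsilon_2).\tag{10}$$

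By (4), a functional that vanishes on $V_3$ is a combination of the first quantities. This proves the case $n=4$.

At one level, a functional that vanishes on $V_1$ is a combination of the second quantities and the coordinates of $k$, because the adjacency graph is connected. Together with (8), this proves the case $n=2$ at one level.

### C.4 The rate $\varepsilon_3$ at one level

A functional that vanishes on $V_2$ is the sum of a functional of $k$, covered by (8), and $\sum_jc_ja_j$ with $c\perp\mathcal A$. The map $p\mapsto\sum_jc_j\langle p_j,v_j\rangle$ then vanishes on $\mathcal R$. By (4), there are fixed weights $\omega_\xi$ such that

$$\sum_{\xi\in\Xi}\omega_\xi\langle\xi,p_i-p_j\rangle=\sum_{l=1}^sc_l\langle p_l,v_l\rangle\qquad\text{for all }p\in(\mathbb R^D)^s.$$

Apply this identity to $p_l=a_lv_l+k_l/2+N_l(t)/\sigma^2$, whose radial part is exactly $a_l$. With $r=r_+$, equation (9) yields

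$$X(t):=\sum_\xi\omega_\xi W_\xi^\sigma(t)=\sum_lc_la_l+\frac{t^3}{\sigma^2}\sum_\xi\omega_\xi B_\xi+O(\varepsilon_3).$$

Thus $\bigl(8X(r_+)-X(2r_+)\bigr)/7$ estimates $\sum_lc_la_l$ with error $O(\varepsilon_3)$.

### C.5 Several levels

Equation (9) gives

$$\frac{\lambda^2W_\xi^{\lambda\sigma}(r_+)-W_\xi^\sigma(r_+)}{\lambda^2-1}=a_i-a_j+A_\xi+O(\varepsilon_3).$$

Subtract the estimate of $A_\xi$ and use connectivity. All slope differences are then known with error $O(\varepsilon_3)$. These differences and the coordinates of $k$ span the annihilator of $V_2$, which proves the case $n=3$. Adding the second quantities in (10) spans the annihilator of $V_1$, which proves the case $n=2$. ∎

## Appendix D: Lower Bounds

### D.1 Perturbations that preserve the walls

Let $\bar u=3r_0/2$. Let $\mu^0$ consist of the segments $uv_j$, $0\le u\le\bar u$, with constant densities $w_j$. Its parameter is $\theta=0$. We compare it with

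$$\mu'=\sum_j\bigl(u\mapsto uv_j+e_j(u)\bigr)_\#\bigl(w_je^{g_j(u)}\,du\bigr),\qquad0\le u\le\bar u.\tag{11}$$

Fix $x\in\Omega$ and $\tau\in[\sigma,\lambda\sigma]$. Under $\mu^0$, the posterior $\Pi$ of the label $(j,u)$ is proportional to $w_j\exp((ut_j-u^2/2)/\tau^2)$. Under $\mu'$, it is $\Pi^H\propto e^{H_j(u)}\Pi$, where

$$H_j(u)=g_j(u)+\frac{\langle x-uv_j,e_j(u)\rangle-|e_j(u)|^2/2}{\tau^2}.\tag{12}$$

With $Y=uv_j$, the two posterior means differ by at most

$$\max_j\|e_j\|_\infty+|\mathbb E_{\Pi^H}Y-\mathbb E_\Pi Y|.\tag{13}$$

**Lemma D.1 (No amplification along a redrawing).** Fix $d\in\mathcal R$, and let $0<\Delta\le\sigma^2$. Suppose that

$$H_j(u)=c_0u+\frac{\phi(u)\langle x,d_j\rangle}{\tau^2}+R_j(u),$$

where $c_0$ and $\phi$ do not depend on $j$, and

$$\sigma^2|c_0|+|\phi|+\bar t\,|\phi'|+\bar t\,|R_j|\lesssim\Delta\qquad\text{on }[0,\bar u].$$

Then $|\mathbb E_{\Pi^H}Y-\mathbb E_\Pi Y|\lesssim\Delta$.

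*Proof.* Consider the law on $[0,\bar u]$ proportional to $\exp((ut-u^2/2)/\tau^2)$. Write $Z(t)$ for its normalizing constant, $\mathbb E_t$ for its expectation, and $M(t)=\mathbb E_tu$. A Gaussian of variance $\tau^2$ conditioned on an interval has variance at most $\tau^2$ [12]. Hence $0\le M'\le1$. Since $M(0)\le\tau$, we get $M(t_j)\lesssim\bar t$.

All three terms of $H_j$ are bounded, so $\mathbb E|Y|\lesssim\bar t$ with or without any of them. Removing $R_j$ changes the posterior density by a factor $1+O(\Delta/\bar t)$, and hence changes the mean by $O(\Delta)$. We may therefore assume $R_j=0$.

*Within a branch.* For real $t$ and $|y|\lesssim\bar t$, put

$$f_y(u)=\exp\bigl(c_0u+\phi(u)y/\tau^2\bigr),\qquad\psi(t,y)=\log\mathbb E_tf_y,\qquad M(t,y)=\frac{\mathbb E_t[uf_y]}{\mathbb E_tf_y}.$$

The function $f_y$ is bounded above and below, with Lipschitz constant $O(\Delta/\sigma^2)$. The inequality $|\operatorname{Cov}(u,f)|\le\operatorname{Lip}(f)\operatorname{Var}(u)$ gives

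$$|M(t,y)-M(t)|\lesssim\Delta.\tag{14}$$

Now $\partial_t\psi=(M(t,y)-M(t))/\tau^2$ and $|\partial_y\psi|\le\|\phi\|_\infty/\tau^2$. Thus both derivatives are $O(\Delta/\sigma^2)$.

*Between branches.* Let $\pi_j$ and $\pi_j'$ be the branch probabilities under $\Pi$ and $\Pi^H$. Put $y_j=\langle x,d_j\rangle$, and let $i$ maximize $t_i$. Since $\pi_j'\propto\pi_je^{\psi(t_j,y_j)-\psi(t_i,y_i)}$ with bounded exponents,

$$\sum_j|\pi_j'-\pi_j|\lesssim\frac{\Delta}{\sigma^2}\sum_j\pi_j\bigl(t_i-t_j+|y_i-y_j|\bigr).\tag{15}$$

If $t_i\le\sigma$, then $\bar t\le2\sigma$ and $|x|\le2K\sigma$. The right side of (15) is then $O(\Delta/\bar t)$.

If $t_i>\sigma$, then $|x|\le2Kt_i$, and Lemma A.1 gives $|y_i-y_j|\lesssim t_i-t_j$. With $t_j^+=\max(t_j,0)$, we have $Z(t_j)\lesssim\tau e^{(t_j^+)^2/(2\tau^2)}$. Since $[t_i,t_i+\tau]\subset[0,\bar u]$, we also have $Z(t_i)\gtrsim\tau e^{t_i^2/(2\tau^2)}$. Furthermore,

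$$t_i^2-(t_j^+)^2\ge t_i(t_i-t_j^+)\ge\frac{t_i(t_i-t_j)}{1+2K}.$$

Hence $\pi_j\lesssim\exp(-c't_i(t_i-t_j)/\sigma^2)$, and so $\pi_j(t_i-t_j)\lesssim\sigma^2/t_i$. The right side of (15) is again $O(\Delta/\bar t)$.

Finally,

$$\mathbb E_{\Pi^H}Y-\mathbb E_\Pi Y=\sum_j\pi_j'\bigl(M(t_j,y_j)-M(t_j)\bigr)v_j+\sum_j(\pi_j'-\pi_j)M(t_j)v_j.$$

The first sum is $O(\Delta)$ by (14). The second is $O(\Delta)$ because $M(t_j)\lesssim\bar t$. ∎

**Lemma D.2 (Distant queries ignore the endpoint).** Let $h\in\{r_-,r_+\}$ and $\bar t>4h$. If $H$ and $\widetilde H$ are uniformly bounded and agree for $u>h$, then $\mathbb E_{\Pi^H}Y-\mathbb E_{\Pi^{\widetilde H}}Y$ is negligible.

*Proof.* The largest coordinate satisfies $t_i\ge3h$. The lower bound on $Z(t_i)$ gives

$$\Pi(u\le h)\lesssim\frac h\sigma\exp\Bigl(\frac{ht_i-t_i^2/2}{\tau^2}\Bigr)\le\frac h\sigma e^{-t_i^2/(6\tau^2)}.$$

This is negligible, and $Y$, $e^{\pm H}$, and $e^{\pm\widetilde H}$ are bounded. ∎

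### D.2 The four alternatives

Let $\ell$ and $n$ be as in Theorem 4.1. Fix $\theta=(a,k,b)\in V_n$ with $\ell(\theta)\ne0$. If $n=3$, we may take $b=0$, because $(0,0,b)\in V_2$. If $n=4$, we may take $a=0$ and $b=0$, because $(a,0,b)\in V_3$.

Put $T=c\varepsilon_n$ and $\Delta=c\delta$ for a small constant $c\in(0,1]$. Implied constants below do not depend on $c$. Let $\chi$ be a smooth cutoff equal to one near $0$ and zero on $[1,\infty)$. Let $\tau\in\mathcal T$.

**Case $n=1$.** Here $\Delta=T\sigma^2$. Take

$$e_j=-T\sigma^2b,\qquad g_j=Ta_ju.$$

Then (12) has the form in Lemma D.1 with

$$d_j=-b,\qquad\phi=T\sigma^2,\qquad c_0=T\bigl(a_j+\sigma^2\langle b,v_j\rangle/\tau^2\bigr),\qquad R_j=O(T^2\sigma^2).$$

The definition of $V_1$ makes $c_0$ independent of $j$ at each available level. Since $\bar t=O(1)$, the lemma applies throughout $\Omega$.

**Case $n=2$.** Let $h=r_-$, so that $\Delta=Th^2$. At one level, choose $d\in\mathcal R$ with $\langle d_j,v_j\rangle=a_j$. At several levels, choose $d=0$. Take

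$$e_j=T\sigma^2\bigl[d_j-\chi(u/h)(d_j+b)\bigr],\qquad g_j=Ta_ju.$$

Then $\phi=T\sigma^2$, and $c_0=T(a_j-\sigma^2\langle d_j,v_j\rangle/\tau^2)$ is independent of $j$. The remainder is

$$R_j=-T\frac{\sigma^2}{\tau^2}\chi(u/h)\langle x-uv_j,d_j+b\rangle+O(T^2\sigma^2).$$

If $\bar t\le4h$, then $R_j=O(Th)=O(\Delta/\bar t)$ and Lemma D.1 applies. If $\bar t>4h$, Lemma D.2 removes the term containing $\chi$, and Lemma D.1 applies to what is left.

**Case $n=3$.** Let $h=r_+$, so that $\Delta=Th^2$. Take

$$\phi(u)=\tfrac12Tu^2\chi(u/h),\qquad e_j=\phi\,k_j,\qquad g_j=Ta_ju\,\chi(u/h).$$

Since $k\in\mathcal R$ and $k_j\perp v_j$, we may use $d=k$ and $c_0=0$. The remainder is $R_j=g_j-\phi^2|k_j|^2/(2\tau^2)=O(\Delta/h)$, and $|\phi|+h|\phi'|\lesssim\Delta$. Lemma D.1 applies when $\bar t\le4h$. Otherwise, $H$ is bounded and vanishes for $u>h$, so Lemma D.2 applies with $\widetilde H=0$.

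**Case $n=4$.** Let $h=r_-$, so that $\Delta=Th^4/\sigma^2$. Take

$$e_j=\tfrac12Tu^2\chi(u/h)k_j,\qquad g_j=0.$$

If $\bar t\le4h$, then $H_j=O(Th^3/\sigma^2)=O(\Delta/h)$, and Lemma D.1 applies with $R_j=H_j$. Otherwise, $H$ is bounded and Lemma D.2 applies with $\widetilde H=0$.

In all four cases, $\|e_j\|_\infty\lesssim\Delta$. By (13), the posterior means differ by at most $Cc\delta+o(\delta)$, uniformly over $x\in\Omega$ and $\tau\in\mathcal T$. For small $c$ and $\sigma$, this is at most $\delta$. The scores therefore differ by at most $\delta/\tau^2\le\eta$.

### D.3 Membership in the class and conclusion

By (3), each construction satisfies

$$\|e_j''\|_{C^{0,\alpha}}+\|g_j'\|_{C^{0,\alpha}}\lesssim c.$$

The relevant relations are $T\le c$ in every case, $T\sigma^2/h^{2+\alpha}=c$ for $n=2$, and $T/h^\alpha=c$ for $n=3,4$. At the endpoint,

$$e_j(0)=-T\sigma^2b,\quad e_j'(0)=0,\quad e_j''(0)=Tk_j,\quad g_j(0)=0,\quad g_j'(0)=Ta_j.$$

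Hence the speed $|v_j+e_j'|$ is $1+O(c)$ in $C^{1,\alpha}$. At $u=0$, it has value one and derivative zero. After reparameterizing (11) by arc length, the density is $w_je^{g_j}/|v_j+e_j'|$ and the Hölder norms remain $O(c)$. For small $c$, the measure $\mu'$ satisfies Assumption 2.1 and has parameter $T\theta$.

The exact scores of $\mu^0$ are thus an admissible observation for both $\mu^0$ and $\mu'$. On one of the two, every estimator has error at least

$$\tfrac12T|\ell(\theta)|\gtrsim\varepsilon_n.$$

This completes the proof of Theorem 4.1. ∎

For a known center, the same alternatives apply, since $b=0$ gives $e_j(0)=0$. For the upper bound with $n\ge2$, a functional on $\{b=0\}$ that vanishes on $V_{n-1}\cap\{b=0\}$ extends to a functional on $\Theta$ that vanishes on $V_{n-1}$. Appendix C applies to this extension, and (8) covers $n=1$.
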